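\documentclass[12pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\PLP}{P_{\mathrm{LP}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\begin{document}

\title{A Gaussian Scaling Law for LP Decoding of Random Regular LDPC Codes over the AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear-programming (LP) decoding provides a maximum-likelihood certificate, and it succeeds whenever the transmitted codeword is locally-optimal. We determine the shape of its waterfall for random $(d,k)$-regular LDPC codes, $3\le d<k$, over the binary-input AWGN channel. For almost every code of length $N$, the word error probability at noise level $\sigma$ is $Q(\sqrt N(\sigma_G-\sigma)/\alpha)+o(1)$, uniformly in $\sigma$. The constant $\alpha$ depends only on the degrees. The midpoint $\sigma_G$ depends on the code and converges to the LP threshold, at a rate that we do not bound. The proof shows that the first pseudocodeword to defeat the decoder typically has linear pseudo-weight, although the minimum pseudo-weight is sublinear.
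\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The waterfall of a finite-length code is the range of noise levels in which the word error probability falls from nearly one to nearly zero. Halabi and Even~\cite{HE12} simulated decoding with maximum-likelihood (ML) certificates in this range. Their local-optimality certificates needed heights far above the girth, where density evolution does not apply, and they knew of no analytic explanation. Every certificate in their hierarchies implies success of the LP decoder~\cite{HE11b}, so LP decoding bounds what all of them can achieve. This paper studies two questions about its waterfall: (1)~How wide is it? (2)~What is its shape?

\emph{Previous Work:}
Amraoui, Montanari, Richardson and Urbanke~\cite{AMRU09} proved a scaling law for iterative decoding of regular LDPC codes over the erasure channel. The waterfall has width of order $N^{-1/2}$ and the shape of the Gaussian tail function $Q$ (see~\cite{DM08} for a refinement). They conjectured such a law for general channels, and its slope parameter was studied in~\cite{EMOU08}. Over the erasure channel, LP decoding and iterative decoding coincide~\cite{FWK05}, and the proof follows a peeling process. We know of no published proof of a scaling law for either decoder over the AWGN channel.

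Bounds on the threshold of LP decoding appear in~\cite{KV06,VK06,ADS09,HE11a}. They do not describe the transition itself. For ML decoding, Gaussian isoperimetry bounds the width of the transition in terms of the minimum distance~\cite{TZ04}. The analogous bound for LP decoding involves the minimum pseudo-weight. For regular LDPC codes this weight is $O(N^\beta)$ with $\beta<1$~\cite{KV03}, so that argument cannot give width $N^{-1/2}$.

\emph{Contribution:}
We prove the scaling law for LP decoding over the binary-input AWGN channel, for all degrees $3\le d<k$ (Theorem~\ref{thm:main}). For a random $(d,k)$-regular Tanner graph $G$ with $N$ variable nodes,
\[
\sup_{\sigma>0}\Big|\PLP(G,\sigma)-Q\Big(\frac{\sqrt N(\sigma_G-\sigma)}{\alpha}\Big)\Big|\to0\quad\text{in probability.}
\]
The law concerns an individual code and is centered at that code's own midpoint $\sigma_G$. The limit of $\sigma_G$ and the constant $\alpha$ are expressed by an optimization problem on the infinite tree.

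The proof rests on two properties of the \emph{critical pseudocodeword}, the first one to beat the transmitted codeword as the noise is scaled up.
(1)~\emph{Delocalization}: on expanding graphs, its entries have bounded moments when normalized to average one (Theorem~\ref{thm:deloc}). This bounds the width.
(2)~\emph{Locality}: after an arbitrarily slight smoothing, its entries are approximated by functions of the nearby noise (Theorem~\ref{thm:local}). This gives the shape.

We use several known techniques. These are Stein's method for Gaussian functionals~\cite{Cha09,NP09}, local weak convergence~\cite{AS04,AL07}, the cavity method~\cite{MM09}, and an isolation argument as in~\cite{BV06}. The general route from local approximation to a central limit theorem was used for other sparse optimization problems by Cao~\cite{Cao21}.

\paragraph{Organization.}
Section~\ref{sec:guess} states a lemma on random sets of checks. Sections~\ref{sec:deloc} and~\ref{sec:local} prove delocalization and locality. The scaling law is derived in Section~\ref{sec:law} and discussed in Section~\ref{sec:discussion}.

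%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Random Tanner graphs.}
Fix $3\le d<k$, and let $N\to\infty$ with $k\mid dN$. Take a set $\calV$ of $N$ variables with $d$ sockets each, and $dN/k$ checks with $k$ sockets each. The graph $G$ is a uniformly random matching between the two kinds of sockets. The probability that $G$ has no multiple edges is bounded away from zero. Hence a statement that holds with probability $1-o(1)$ (w.h.p.) also holds w.h.p.\ for a uniformly random simple $(d,k)$-regular graph.

Two variables are \emph{adjacent} if they share a check. For $A\subseteq\calV$, let $\calN(A)$ be the set of checks with a socket in $A$. For $z\in\R^\calV$, write $z(A)=\sum_{v\in A}z_v$ and $|z|=\|z\|_1$, and let $z_c\in\R^k$ list the values at the sockets of the check $c$. The letter $C$ denotes constants independent of $N$.

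\paragraph{LP decoding.}
For $u\in\R^k$ let $\ell_i(u)=\sum_{j\ne i}u_j-u_i$. A vector $z$ \emph{satisfies} $c$ if $\ell_i(z_c)\ge0$ for all $i$. This holds, for example, if the entries of $z_c$ are positive and within a factor $2$ of each other. The \emph{fundamental cone} $\calK(G)$ consists of the vectors $z\ge0$ that satisfy every check. The \emph{pseudo-weight} of $z$ is $|z|^2/\|z\|_2^2$.

Let $\PLP(G,\sigma)$ be the word error probability of LP decoding with inputs $\pm1$ and noise variance $\sigma^2$. One may assume that the zero codeword is sent. The decoder then succeeds if and only if $\ip{\lambda}{z}>0$ for all nonzero $z\in\calK(G)$, where $\lambda$ is the log-likelihood ratio vector~\cite{FWK05,KV03}. Up to a positive factor, $\lambda=\sigma^{-1}\one-g$, with $g$ standard Gaussian.

\begin{definition}[critical pseudocodeword]
Let
\[
\Phi=\max\{\ip{g}{z}: z\in\calK(G),\ |z|=N\},\qquad \nu=\Phi/N .
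\]
The maximizer $x^*$ is almost surely unique, and is called the \emph{critical pseudocodeword}.
\end{definition}
Thus $\ip{g-\nu\one}{z}\le0$ on $\calK(G)$, with equality at $x^*$. The function $g\mapsto\Phi$ is Lipschitz with gradient $x^*$, and
\begin{equation}\label{eq:error}
\PLP(G,\sigma)=\Pr\nolimits_g\{\nu\ge1/\sigma\}.
\end{equation}

\paragraph{Expansion.}
Let $\calE$ be the event that $|\calN(A)|\ge(d-\frac54)|A|$ for all $A\subseteq\calV$ with $|A|\le\alpha_0N$. For a suitable constant $\alpha_0>0$, this event holds w.h.p.\ (\cite{BM01}; see \cite[Theorem~2]{KU11}). It depends only on $G$. The next lemma is a standard use of expansion (cf.~\cite{FMS07}).

\begin{lemma}\label{lem:exp}
Assume $\calE$, and let $|A|\le\alpha_0N$. At least $|A|/2$ checks have exactly one socket in $A$. Moreover, every $z\ge0$ satisfies
\begin{equation}\label{eq:spread}
\frac76\,z(A)\le\frac1d\sum_{c\in\calN(A)}2\max z_c ,
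\end{equation}
and $2\max z_c\le|z_c|$ if $z$ satisfies $c$.
\end{lemma}
\begin{proof}
The number of such checks is at least $2|\calN(A)|-d|A|\ge|A|/2$. Apply expansion to $\{v\in A:z_v>t\}$ and integrate over $t$. This gives $(d-\frac54)z(A)\le\sum_{c\in\calN(A)}\max z_c$, and $2(d-\frac54)/d\ge\frac76$. The last claim is the inequality $\ell_i\ge0$ at a largest entry.
\end{proof}

\paragraph{Gaussian tools.}
By the Cauchy--Schwarz inequality, for every measurable set $S$ and fixed vector $h$,
\begin{equation}\label{eq:shift}
\Pr\{g\in S\}\le e^{\|h\|_2^2/2}\,\Pr\{g+h\in S\}^{1/2}.
\end{equation}
For $0\le\rho\le1$ let $P_\rho F(g)=\E_{g'}F(\rho g+\sqrt{1-\rho^2}\,g')$, where $g'$ is an independent copy of $g$. This operator contracts every $L^p$ and multiplies the Hermite component of degree $j$ by $\rho^j$. We apply it to vectors entrywise. We use the following form of Stein's method.

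\begin{proposition}[\cite{Cha09,NP09}]\label{prop:stein}
Let $F$ be a Lipschitz function of a standard Gaussian vector, and let $T=\int_0^1\ip{\nabla F}{P_r\nabla F}\,dr$. For every $\gamma>0$,
\[
\sup_t\big|\Pr\{F-\E F\ge t\}-Q(t/\gamma)\big|\le 2\gamma^{-2}\,\E|T-\gamma^2| .
\]
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Soft Sets of Checks}\label{sec:guess}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $G'$ be a fixed Tanner graph with check degree $k$ and variable degrees at most $d$. Let $w(c)$ be the variable at the first socket of $c$. For a set $W$ of checks put $e_W=\sum_{c\in W}e_{w(c)}$, where $e_v$ is the unit vector of $v$. Informally, $W$ is soft if raising $g$ on any half of $W$ draws much mass there.

\begin{definition}[soft set]
A set $W$ of $m$ checks is \emph{$(\theta,M)$-soft} for $g$ if the following holds for every $W'\subseteq W$ with $|W'|\ge m/2$. Every maximizer $z$ of $\ip{g+\theta e_{W'}}{z}$ over $\{z\in\calK(G'):|z|=N\}$ satisfies $\ip{e_{W'}}{z}\ge mM/(4k)$.
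\end{definition}

\begin{lemma}\label{lem:guess}
Suppose that $G'$ has at least $dN/(2k)$ checks and that $M\ge8k^2$. Let $W$ be a uniformly random set of $m$ checks, independent of $g$. Then
\[
\Pr\{W\text{ is }(\theta,M)\text{-soft for }g\}\le e^{d\theta^2m/2}\,(8k^2/M)^{m/4}.
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:guess}. It is similar in spirit to Razborov's encoding proof of the switching lemma~\cite{Raz95}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Delocalization of the Critical Pseudocodeword}\label{sec:deloc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A large entry of $x^*$ lies in a large cluster of large entries. We delete all such clusters and regroup part of their boundary into new checks. The new checks are soft, but their positions are random. Lemma~\ref{lem:guess} shows that this is unlikely.

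\begin{theorem}[delocalization]\label{thm:deloc}
For every $p\ge1$ there is a constant $C_p$ such that $\E[1_\calE\,(x^*_v)^p]\le C_p$ for all $N$ and all $v\in\calV$.
\end{theorem}

\begin{proof}
Write $x=x^*$. We choose a small constant $\delta>0$, then a large integer $j_0$, then a large integer $n_0$. Let $M$ be any number that is large in terms of these constants. Let $U$ be the union of the connected components of $\{v:x_v\ge M\}$ that have at least $n_0$ variables. Put $s=|U|\le N/M$, and assume $\calE$.

\emph{Step 1: the mass of $U$.}
If $A$ is a union of components of $\{x\ge M\}$, then \eqref{eq:spread} gives $\frac76x(A)\le x(A)+kM|A|$. Hence $x(A)\le6kM|A|$. In particular,
\begin{equation}\label{eq:inU}
x_v\ge6kn_0M\quad\Longrightarrow\quad v\in U .
\end{equation}
Let $L=12k$ and $U_j=\{u\in U:x_u\ge ML^j\}$. For $j\ge1$, \eqref{eq:spread} gives
\[
\tfrac76\,x(U_j)\le x(U_{j-1})+kML^{j-1}|U_j|\le x(U_{j-1})+\tfrac1{12}\,x(U_j).
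\]
Therefore $x(U_j)\le6kMs(\frac{12}{13})^j$, and $|U_j|\le a_j:=6ks(\frac{12}{13})^jL^{-j}$.

\emph{Step 2: the noise on $U$.}
For $s\ge n_0$, let $\mathcal U_s$ be the family of sets of $s$ variables whose components all have size at least $n_0$. Such a set is specified by at most $s/n_0$ roots and, for each member in order of exploration, the list of its neighbors in the set. Hence
\[
2^s|\mathcal U_s|\le2^s(en_0N/s)^{s/n_0}2^{dks}\le e^{sH_s},\qquad H_s:=dk+2+\frac{\ln(N/s)}{n_0}.
\]
Note that $sH_s\ge\ln N$. By Gaussian tails and a union bound, there is $b=b(p)$ such that the following hold except with probability $O(N^{-p-1})$:
\begin{enumerate}
\item[(i)] $g(\calV)\ge-N$, and therefore $\nu\ge-1$;
\item[(ii)] $g(A)\le b|A|\sqrt{\ln(eN/|A|)}$ for every nonempty $A\subseteq\calV$;
\item[(iii)] $g(A)\le bs\sqrt{H_s}$ for every $s\ge n_0$ and every subset $A$ of a member of $\mathcal U_s$.
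\end{enumerate}
Call this event $\mathcal G$, and suppose that it holds and that $U\neq\emptyset$. Apply (iii) to the positive entries of $g$ on $U\setminus U_{j_0}$, and (ii) to those on $U_j\setminus U_{j+1}$ for $j\ge j_0$. We obtain
\[
F:=\sum_{u\in U}(g_u-\nu)x_u\le6kMs+ML^{j_0}bs\sqrt{H_s}+\sum_{j\ge j_0}ML^{j+1}ba_j\sqrt{\ln(eN/a_j)} .
\]
Here $\ln(eN/a_j)\le\ln(N/s)+Cj$. Choosing $j_0$ and then $n_0$ large gives
\begin{equation}\label{eq:F}
F\le Ms\big(C_\delta+\delta\sqrt{\ln(N/s)}\big).
\end{equation}

\emph{Step 3: surgery.}
By Lemma~\ref{lem:exp}, at least $s/2$ checks have exactly one socket in $U$. Each has another socket whose value lies in $[M/k,M)$. Put $m=\lfloor s/(2k^2)\rfloor\ge s/(4k^2)$. By the pigeonhole principle, there is a set $Z$ of $km$ such sockets whose values are within a factor $2$ of each other.

Delete the variables $U$ and the checks $\calN(U)$. Group the sockets of $Z$, in the order of their indices, into a set $W$ of $m$ new checks. Call the resulting graph $G'$. The restriction $y$ of $x$ to $\calV\setminus U$ lies in $\calK(G')$, and $\ip{g-\nu\one}{y}=-F$.

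We claim that
\begin{equation}\label{eq:nogain}
\ip{g-\nu\one}{z}\le0\qquad\text{for all }z\in\calK(G').
\end{equation}
Extend $z$ by zero on $U$, and consider $c\in\calN(U)$. If socket $i$ of $c$ is in $U$, then $\ell_i(z_c)\ge0$. Otherwise $\ell_i(x_c)>0$, because a socket of $c$ in $U$ has a larger value. All other checks of $G$ are satisfied by both $x$ and $z$. Thus $x+tz\in\calK(G)$ for small $t>0$, which proves \eqref{eq:nogain}.

Set $\theta_s=16k^3(C_\delta+\delta\sqrt{\ln(N/s)})$. By \eqref{eq:F}, for $W'\subseteq W$ with $|W'|\ge m/2$,
\[
\ip{g-\nu\one+\theta_se_{W'}}{y}\ge\frac{\theta_smM}{2k}-F\ge\frac{\theta_smM}{4k}.
\]
Scaling $y$ up to mass $N$ preserves this lower bound. Together with \eqref{eq:nogain}, this shows that $W$ is $(\theta_s,M)$-soft in $G'$.

\emph{Step 4: a union bound.}
Fix a candidate set $U$, a matching of its sockets under which $U\in\mathcal U_s$, and one of the at most $2^{dks}$ candidate sets $Z$. Given the matching of $U$, the remaining sockets are matched uniformly. Hence the old and new checks of $G'$ are exchangeable, and $W$ may be regarded as a uniformly random set of $m$ checks of $G'$. There are at least $dN/k-dN/M\ge dN/(2k)$ checks, so Lemma~\ref{lem:guess} applies. The probabilities of the candidate matchings, summed also over $U$, add up to $\E|\mathcal U_s|\le e^{sH_s}$. Therefore
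\[
\Pr\{\calE,\ \mathcal G,\ |U|=s\}\le e^{sH_s}2^{dks}e^{d\theta_s^2m/2}(8k^2/M)^{m/4}\le\big(C(N/s)^{\delta'}M^{-c_0}\big)^s .
\]
Here $c_0=1/(16k^2)$ and $\delta'=1/n_0+256dk^6\delta^2$, and $C$ does not depend on $M$ or $s$.

Choose the constants so that $\delta'(p+1)\le c_0/2$ and $c_0n_0/4\ge p+1$. For $s\ge NM^{-p-1}$ and large $M$, the last bound is at most $M^{-c_0s/4}$. Its sum over $s\ge n_0$ is $O(M^{-p-1})$. Since $U$ is empty when $M>N$, we conclude that $\E[1_\calE|U|]\le CNM^{-p-1}$. By symmetry and \eqref{eq:inU},
$\Pr\{\calE,\ x_v\ge6kn_0M\}\le CM^{-p-1}$ for all large $M$. The theorem follows.
\end{proof}

In particular, $\E[1_\calE\|x^*\|_2^2]\le C_2N$. So for every $\eta>0$, the pseudo-weight of $x^*$ is at least $\eta N$ with probability at least $1-C_2\eta-o(1)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Locality of the Critical Pseudocodeword}\label{sec:local}
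%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Delocalization alone does not give a Gaussian limit. If two different kinds of pseudocodewords competed at the threshold, then $\Phi$ could behave like a maximum of two Gaussians. In this section we exclude such competition.

\paragraph{Cavity graphs.}
A \emph{cavity graph} is a random graph (formally, a sequence indexed by $N$) with $N+O(1)$ variables and a prescribed number of checks. The check sockets are matched uniformly to distinct variable sockets, and $\Theta(N^{1/10})$ variable sockets remain \emph{open}. Deleting a random check gives another cavity graph, in which the freed sockets are uniformly random open sockets. Conversely, joining $k$ random open sockets gives a cavity graph with a uniformly random marked check.

\paragraph{Rules on the tree.}
Put independent standard Gaussians $g_v$ on the variables of the infinite $(d,k)$-regular tree, and fix a root variable $o$. A \emph{rule} $X$ is a square-integrable function $X_o$ of $g$ that is invariant under the automorphisms fixing $o$. Moving the root to $v$ defines $X_v$. Let $\calX$ be the set of rules $X\ge0$ that satisfy all checks almost surely and have $\E X_o=1$. Define
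\begin{equation}\label{eq:mu}
\mu^*=\sup_{X\in\calX}\E[g_oX_o].
\end{equation}

A rule $\xi$ is \emph{local} if it is bounded and depends only on a ball of finite radius around the root. By truncation and conditional expectation, a rule in $L^p$, $p<\infty$, is an $L^p$-limit of local rules. We evaluate a local rule at a variable $v$ of a finite graph in the natural way, except that $\xi_v=0$ if the ball around $v$ contains a cycle or a variable with an open socket. In particular, $\xi$ does not depend on the noise at variables with open sockets. All our graphs are locally tree-like, so the average of a square-integrable function of a ball converges in probability to its expectation on the tree.

\begin{lemma}\label{lem:tree}
(a) Let $X\in\calX$, and let $\xi$ be a local rule. In $G$, and in every cavity graph, w.h.p.\ the fundamental cone contains a vector $z$ with entries at most $\ln N$ such that
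\[
|z|=N+o(N),\qquad \ip{g}{z}=N\E[g_oX_o]+o(N),\qquad |z-\xi|\le N\E|X_o-\xi_o|+o(N).
\]
(b) We have $0<\mu^*<\infty$ and $\E[1_\calE|\nu-\mu^*|]\to0$. The supremum in \eqref{eq:mu} is attained by a rule with finite moments of all orders.
\end{lemma}
\begin{proof}
(a) The rule $\min(X,M)$ satisfies all checks. Approximate it in $L^2$ by a local rule $\xi'$ with values in $[0,M]$. Call a check $c$ \emph{bad} if $\ell_i(\xi'_c)<-\beta$ for some $i$. Let $r_v$ be the distance, in the adjacency graph of the variables, from $v$ to the variables of the bad checks. Put $u_v=2^{-\min(r_v,r)}$. Then $u$ satisfies every check, and $\ell_i(u_c)=k-2$ on bad checks. Hence $z=\xi'+\beta\one+Mu$ lies in the cone.

Choose $M$ large, $\beta$ small and $r$ large, in this order. The limiting fraction of bad checks tends to zero as $\xi'$ approaches $\min(X,M)$. Thus both $\E(X_o-\xi'_o)^2$ and, w.h.p., $\|z-\xi'\|_2^2/N$ can be made arbitrarily small. Let the parameters vary sufficiently slowly with $N$.

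(b) The rule $X_o=\frac23(1+1_{\{g_o>0\}})$ shows that $\mu^*>0$. By Theorem~\ref{thm:deloc}, $1_\calE\nu$ is bounded in $L^2$. By (a), $\nu\ge\E[g_oX_o]-o(1)$ w.h.p.\ for each $X\in\calX$. Hence $\mu^*<\infty$ and $\nu\ge\mu^*-o(1)$ w.h.p.

Take a subsequence that realizes $\limsup\E[1_\calE\nu]$ and along which $(G,g,x^*)$, rooted at a uniform variable, converges locally in law. The limit is an automorphism-invariant process $(g,x)$ on the tree~\cite{AL07}, and $x$ satisfies all checks. By Theorem~\ref{thm:deloc}, $x_o$ has finite moments, $\E x_o=1$, and $\E[g_ox_o]=\limsup\E[1_\calE\nu]$. The constraints are linear, so $X_o=\E[x_o\mid g]$ defines a member of $\calX$ with the same value. This value must equal $\mu^*$, and the claims follow.
\end{proof}

\begin{theorem}[locality]\label{thm:local}
Let $X\in\calX$ attain $\mu^*$. For every local rule $\xi$ and every $\rho\in(0,1)$,
\[
\limsup_{N\to\infty}\frac1N\,\E\big[1_\calE\,|P_\rho x^*-P_\rho\xi|\big]\le\E|X_o-\xi_o| .
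\]
\end{theorem}

The proof compares two programs on a cavity graph, one of which is slightly tilted towards $\xi$. We show that their solutions are proportional, first at open sockets and then at typical variables.

\paragraph{Two programs.}
Fix a local rule $\xi$ and any sequence $\varepsilon=\varepsilon_N\to0$, $\varepsilon_N\ge0$. Let $B=N^{1/10}$. For a cavity graph $H$ define
\begin{gather*}
\calZ(H)=\{z\in\calK(H):\ \|z\|_\infty\le B,\ |z|\le2N\},\\
f_1(z)=\ip{g}{z}-\frac{\mu^*|z|^2}{2N},\qquad f_2(z)=f_1(z)-\varepsilon|z-\xi| .
\end{gather*}
Let $x$ and $y$ be the maximizers of $f_1$ and $f_2$ over $\calZ(H)$, with ties broken by least Euclidean norm. Changing the graph or the noise in $O(1)$ places changes $O(1)$ entries of $\xi$. This affects $f_2$ by $o(1)$, uniformly in $z$.

By Lagrangian duality, there are multipliers $\tau_{c,i}\ge0$ with $\tau_{c,i}\ell_i(x_c)=0$ and
\begin{equation}\label{eq:lagr}
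f_1(z)+\sum_{c,i}\tau_{c,i}\ell_i(z_c)\le f_1(x)\qquad\text{whenever }0\le z\le B\one,\ |z|\le2N .
\end{equation}
We take the multipliers of least Euclidean norm, and write $\tau_c=\sum_i\tau_{c,i}$. The second program has multipliers $\tau'_{c,i}$ in the same way.

\begin{lemma}\label{lem:basic}
The following hold w.h.p.\ in every cavity graph $H$.
\begin{enumerate}
\item[(a)] Both maxima equal $\mu^*N/2+o(N)$. Every $z\in\calZ(H)$ that is within $o(N)$ of either maximum has $|z|=N+o(N)$.
\item[(b)] $\sum_c(\tau_c+\tau'_c)=O(N)$ and $\sum_{c,i}\tau_{c,i}\ell_i(y_c)=o(N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
First consider the full graph $G$. By Farkas' lemma, there are $t_{c,i}\ge0$ such that $\ip{\nu\one-g}{z}\ge\sum t_{c,i}\ell_i(z_c)$ for all $z\ge0$. Taking $z=\one$ gives $\E[1_\calE\sum t_{c,i}]=O(N)$. Let $D$ be a uniformly random set of $O(N^{1/10})$ checks, and let $R=B\sum_{c\in D}\sum_it_{c,i}$. Then
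\begin{equation}\label{eq:delete}
\ip{g}{z}\le\nu|z|+R\quad\text{for all }z\in\calZ(G-D),\qquad \E[1_\calE R]=O(N^{1/5}).
\end{equation}
Every cavity graph takes the form $G-D$, with blocklength $N+O(1)$, after we delete fewer than $k$ variables and their checks. So, by Lemma~\ref{lem:tree}(b), w.h.p.\ all $z\in\calZ(H)$ satisfy
\[
f_1(z)\le\frac{\mu^*N}{2}-\frac{\mu^*(|z|-N)^2}{2N}+o(N).
\]
Lemma~\ref{lem:tree}(a) gives a matching lower bound on the maximum. Since $|f_1-f_2|=o(N)$ on $\calZ(H)$, part (a) follows. For (b), put $z=\one$ in \eqref{eq:lagr} and in its analogue for $f_2$, and put $z=y$ in \eqref{eq:lagr}.
\end{proof}

\begin{lemma}\label{lem:tight}
If $w$ is the variable at a uniformly random open socket of a cavity graph, then $(x_w,y_w)$ is tight as $N\to\infty$.
\end{lemma}
\begin{proof}
It suffices to treat $y$, since $x$ is the case $\varepsilon=0$. Let $S$ be the number of open sockets, and let $p_j$ be the fraction of them with value in $[2^j,2^{j+1})$, $j\ge1$. Join $k$ random open sockets by a new check $c$. With probability at least $\E(p_j-k/S)_+^k$, all their values lie in this interval, and then $y$ satisfies $c$.

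Now raise $g_{w(c)}$ by one. The new objective is $f_2(z)+z_{w(c)}+o(1)$. On the event above, comparison with $y$ shows that the new maximizer has value at least $2^j-1$ at $w(c)$. Without the raise, such a value has probability $O(2^{-j})$, because $c$ is a random check and the total mass is at most $2N$. With the raise it has probability $O(2^{-j/2})$, by \eqref{eq:shift}. Hence $\E p_j\le k/S+C2^{-j/(2k)}$. Only $O(\ln N)=o(S)$ indices $j$ occur, so summing over large $j$ proves tightness.
\end{proof}

\begin{lemma}[proportionality at open sockets]\label{lem:open}
If $w,w'$ are the variables at two uniformly random open sockets of a cavity graph, then $x_wy_{w'}-x_{w'}y_w\to0$ in probability.
\end{lemma}
\begin{proof}
Suppose not. By Lemma~\ref{lem:tight}, along a subsequence the pair $((x_w,y_w),(x_{w'},y_{w'}))$ converges in law, and the support of the limit contains a point $(a,b)$ with $a,b\in\R_+^2$ linearly independent. We build a check that has a large multiplier in the first program and is slack in the second. This will contradict Lemma~\ref{lem:basic}(b).

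\emph{Step 1: a gadget.}
A \emph{branch} is a rooted tree with one free socket at its root variable, and it has a \emph{nominal value} in $\R_+^2$. A single leaf is a branch of value $a$ or $b$. Suppose we have branches of values $u$ and $u'$, where both coordinates of $u'$ are positive. Take a new \emph{inner} variable with $d-1$ new child checks. Attach to each of these checks one copy of the first branch and $k-2$ copies of the second. The result is a branch of value $u+(k-2)u'$.

We claim that there are branches whose values $u,u'$ satisfy
\begin{equation}\label{eq:cross}
u_1>(k-1)u'_1,\qquad u_2<(k-1)u'_2 .
\end{equation}
If $a$ and $b$ lie on the two axes, two leaves suffice. Otherwise we may assume that $b$ has positive coordinates, and then so does $a'=a+(k-2)b$. The values $ma'$ and $nb$ are available for all $m,n\in\{1+(k-2)j:j\ge0\}$. The ratios $m/n$ are dense in $\R_+$, and $a',b$ are not proportional. This proves the claim.

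The \emph{gadget} is a root check $c$ joined to one branch of value $u$ and to $k-1$ branches of value $u'$. By \eqref{eq:cross}, the first nominal coordinates violate $c$. Since $k\ge4$, the second nominal coordinates satisfy all inequalities of $c$ strictly.

Identify the leaves with distinct uniformly random open sockets of the cavity graph $H$. Call the result $\hat H$, and let $H^+=\hat H-c$. Give the inner variables independent standard Gaussian noise. Up to isomorphism and an error $o(1)$ in total variation, $(\hat H,c)$ is a cavity graph with a uniformly random check. Indeed, exploring the shape of the gadget from a random check yields a tree w.h.p., and deleting its checks and inner variables reverses the construction. Let $\hat x,\hat y,\hat\tau$ refer to the programs on $\hat H$. By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:compl}
\sum_i\hat\tau_{c,i}\,\ell_i(\hat y_c)\to0\quad\text{in probability.}
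\end{equation}

For a vector $z$ on $H$, define $\ext(z)$ from the leaves upwards. Each inner variable receives the minimum, over its child checks, of the sum of the $k-1$ children. This map is Lipschitz in the leaf values, and it sends nominal values to nominal values. Every vector in $\calK(H^+)$ is entrywise at most the extension of its restriction to $H$. Moreover, $\ext(z)$ satisfies the child checks if the leaf values are close to their first, or to their second, nominal coordinates. To see this, note that the inequality for the parent holds by construction, and those for the children are strict at the nominal values.

\emph{Step 2: an event of positive probability.}
Fix $\zeta\in(0,1)$, small in terms of the gadget. We first require that $(x_w,y_w)$ be within $\zeta$ of the nominal value at every leaf $w$. Let $\pi_a,\pi_b$ be the fractions of open sockets with values within $\zeta$ of $a$ and of $b$. Then $\E[\pi_a\pi_b]$ is bounded away from zero. If there are $n_1$ leaves, the requirement has probability at least $\E(\pi_a\pi_b)^{n_1}-o(1)\ge c_1>0$.

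Let $(f,z^0)$ be either $(f_1,x)$ or $(f_2,y)$. For a leaf $w$, let $z^\pm$ be the maximizers on $H$ after $g_w$ is changed by $\pm\theta$. The value of the maximizer at $w$ is a nondecreasing function of $g_w$. For a nondecreasing function $\varphi$ with values in $[0,A+1]$, we have $\E[\varphi(g_w+\theta)-\varphi(g_w-\theta)]\le2\theta(A+1)$. Hence the event that $z^0_w\le A$ and $z^+_w-z^-_w>\zeta$ has probability at most $2\theta(A+1)/\zeta$. Choose $\theta>0$ so that, with probability at least $c_1/2$, the first requirement holds and $z^+_w-z^-_w\le\zeta$ for all leaves and both programs. For $z\in\calZ(H)$ we have $f(z)\pm\theta z_w\le f(z^0)\pm\theta z^\pm_w$, and so
\begin{equation}\label{eq:stiff}
f(z^0)-f(z)\ge\theta\big(|z_w-z^0_w|-\zeta\big)_+\qquad\text{for every leaf }w .
\end{equation}

Finally, fix $\kappa>0$ much smaller than $\theta$, and require $g_v\in[\mu^*+\kappa,\mu^*+2\kappa]$ at every inner variable $v$. All the requirements, and the conclusions of Lemma~\ref{lem:basic}, hold together with probability bounded away from zero. Assume that they hold.

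\emph{Step 3: near-optimal vectors are close to nominal.}
Let $\hat f$ be the objective on $\hat H$ that corresponds to $f$, and let $z^e=\ext(z^0)\in\calZ(H^+)$. Suppose that
\begin{equation}\label{eq:near}
z\in\calZ(H^+)\quad\text{and}\quad\hat f(z)\ge\hat f(z^e)-\kappa\zeta .
\end{equation}
We claim that $z$ is within $C\zeta$ of the nominal values throughout the gadget, where $C$ depends only on the gadget.

Let $\eta$ be the maximum of $|z_w-z^0_w|$ over the leaves. Then $z_v\le z^e_v+C\eta$ at every inner variable. By Lemma~\ref{lem:basic}(a), both $z$ and $z^e$ have mass $N+o(N)$. So the quadratic term of $\hat f$ charges $\mu^*+o(1)$ per unit of mass on the inner variables. With \eqref{eq:stiff}, this gives
\[
-\kappa\zeta\le-\theta(\eta-\zeta)_++\sum_{v\text{ inner}}(g_v-\mu^*)(z_v-z^e_v)+o(1)(1+\eta).
\]
The sum is at most $C\kappa\eta\le\theta\eta/4$, so $\eta\le3\zeta$. Each term of the sum is now at most $C\kappa\zeta$, while the sum is at least $-2\kappa\zeta$. Since $g_v-\mu^*\ge\kappa$, it follows that $|z_v-z^e_v|\le C\zeta$. The claim is proved.

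\emph{Step 4: the contradiction.}
The vector $\ext(y)$ satisfies $c$, so $\hat y$ satisfies \eqref{eq:near} in the second program. By Step~3, all $\ell_i(\hat y_c)$ are bounded below by a positive constant.

The vector $\hat x$ satisfies $c$, so it is not close to the first nominal coordinates. By Step~3, $\hat f_1(\hat x)<\hat f_1(\ext(x))-\kappa\zeta$. On the other hand, $\ext(x)$ violates no check but $c$, and it violates $c$ by at most a constant. So \eqref{eq:lagr} gives $\hat f_1(\hat x)\ge\hat f_1(\ext(x))-C\hat\tau_c$. Thus $\hat\tau_c\ge\kappa\zeta/C$. The two lower bounds contradict \eqref{eq:compl}.
\end{proof}

To pass from open sockets to ordinary ones, we use a fact about convex functions. Two functions are \emph{comonotone} if there is no pair of points between which one strictly increases and the other strictly decreases.

\begin{lemma}\label{lem:convex}
Let $\Gamma_1,\Gamma_2:\R^n\to\R$ be convex and nondecreasing in each coordinate. If their gradients are linearly dependent almost everywhere, then they are comonotone.
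\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:convex}.
\end{proof}

\begin{lemma}[proportionality at checks]\label{lem:closed}
Let $c,c'$ be two uniformly random checks of a cavity graph $H$, and let $w=w(c)$ and $w'=w(c')$. Then $x_wy_{w'}-x_{w'}y_w\to0$ in probability.
\end{lemma}
\begin{proof}
Let $H^-=H-\{c,c'\}$. The $2k$ freed sockets are uniformly random open sockets of the cavity graph $H^-$, and w.h.p.\ they belong to distinct variables. Let $h\in\R^{2k}$ be the noise at these variables. For $i=1,2$, let $\Gamma_i(u)$ be the maximum of the $i$th program on $H^-$ when $h$ is replaced by $u$, minus this maximum at $u=0$. The functions $\Gamma_i$ are convex, nondecreasing, and independent of $h$.

The values of the two maximizers on $H^-$ at the freed sockets are subgradients of $\Gamma_1$ and $\Gamma_2$ at $h$. They are tight by Lemma~\ref{lem:tight}. A subgradient at a point of $[r,r+1]^{2k}$ bounds the oscillation of a nondecreasing convex function on $[-r,r]^{2k}$. Since $h$ is an independent Gaussian, $(\Gamma_1,\Gamma_2)$ is tight for locally uniform convergence.

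Now let $\bar x,\bar y\in\R^{2k}$ be the values at these sockets of the maximizers on $H$. Let $\mathcal D\subseteq\R^{2k}$ be the cone generated by the coefficient vectors of the inequalities $\ell_i$ of $c$ and $c'$. The multipliers of $c,c'$ in the two programs define $t_1,t_2\in\mathcal D$. All four vectors are tight, by the mass constraint and Lemma~\ref{lem:basic}(b). Both $\bar x$ and $\bar y$ have nonnegative inner product with every member of $\mathcal D$. By \eqref{eq:lagr} and its analogue for $f_2$,
\begin{equation}\label{eq:sub}
\bar x\in\partial\Gamma_1(h+t_1),\qquad\bar y\in\partial\Gamma_2(h+t_2),\qquad\ip{t_1}{\bar x}=\ip{t_2}{\bar y}=0 .
\end{equation}
The subgradient inequality for $\bar y$ has an additive error $o(1)$, due to the change in $\xi$.

Pass to any joint subsequential limit in law of all these objects. In the limit \eqref{eq:sub} is exact, and $h$ is a Gaussian independent of $(\Gamma_1,\Gamma_2)$. By Lemma~\ref{lem:open}, $\nabla\Gamma_1(h)$ and $\nabla\Gamma_2(h)$ are almost surely linearly dependent. By Fubini's theorem and Lemma~\ref{lem:convex}, $\Gamma_1$ and $\Gamma_2$ are almost surely comonotone.

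Define $V_i(u)=\inf_{t\in\mathcal D}\Gamma_i(u+t)$. By \eqref{eq:sub}, these convex functions are finite, with $\bar x\in\partial V_1(h)$ and $\bar y\in\partial V_2(h)$. They are also comonotone. Indeed, suppose that $V_1(u)<V_1(u')$ and $V_2(u')<V_2(u)$. Choose $t,t'\in\mathcal D$ with $\Gamma_1(u+t)<V_1(u')$ and $\Gamma_2(u'+t')<V_2(u)$. Then the points $u+t$ and $u'+t'$ contradict comonotonicity of $\Gamma_1,\Gamma_2$.

Since $h$ is independent of $V_1,V_2$, both functions are almost surely differentiable at $h$. Comonotonicity gives $\ip{\bar x}{u}\ip{\bar y}{u}\ge0$ for all $u$. Hence $\bar x$ and $\bar y$ are linearly dependent in every subsequential limit, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $H=G-D$, where $D$ is a uniformly random set of $\lfloor N^{1/10}\rfloor$ checks. The values of $\xi$ on $G$ and on $H$ differ at only $o(N)$ variables. By Lemma~\ref{lem:basic}(a), the vector $z$ of Lemma~\ref{lem:tree}(a) is w.h.p.\ within $\eta_NN$ of the maximum of $f_1$, for some positive $\eta_N\to0$. Choose $\varepsilon=\sqrt{\eta_N}$. Comparing $f_2(y)$ with $f_2(z)$ gives, w.h.p.,
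\begin{equation}\label{eq:yxi}
|y-\xi|\le N\E|X_o-\xi_o|+o(N).
\end{equation}

Assume $\calE$. For $z\in\calZ(H)$ and $|A|\le\alpha_0N$, \eqref{eq:spread} gives $\frac76z(A)\le z(A^+)+2B|D|$. Here $A^+$ consists of $A$ and the variables adjacent to it in $G$. Iterating, $z(A)\le2N(\frac67)^j+o(N)$ whenever $|A|\le\alpha_0(dk)^{-j}N$. Thus the empirical distributions of the entries of $x$ and $y$ are uniformly integrable.

The variables $w,w'$ of Lemma~\ref{lem:closed} may be replaced by independent uniform variables, at a cost $o(1)$ in total variation. Uniform integrability then gives $\sum_{w,w'}|x_wy_{w'}-x_{w'}y_w|=o(N^2)$ w.h.p. Sum over $w'$ inside the absolute value, and use that $|x|$ and $|y|$ are $N+o(N)$. We get $|x-y|=o(N)$ w.h.p. Since $|x-\xi|=O(N)$ always, \eqref{eq:yxi} yields
\begin{equation}\label{eq:xxi}
\E|x-\xi|\le N\E|X_o-\xi_o|+o(N).
\end{equation}

It remains to return from $H$ to $G$. Let
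\[
\Delta(g)=\max_{z\in\calZ(H)}f_1(z)-\max_{z\in\calK(G),\,|z|\le2N}f_1(z).
\]
The second maximum is attained at $\bar\nu x^*$, where $\bar\nu$ is $\nu/\mu^*$ clipped to $[0,2]$. So $\nabla\Delta=x-\bar\nu x^*$ almost everywhere. We have $\Delta\le R$ by \eqref{eq:delete}. We have $\Delta\ge0$ unless $\|x^*\|_\infty>B/2$, and by Theorem~\ref{thm:deloc} this occurs together with $\calE$ with probability $O(N^{-10})$. Also $|\Delta|\le2N\|g\|_\infty$. Therefore $\E[1_\calE|\Delta|]=O(N^{1/5})$.

For a unit vector $u$, Gaussian integration by parts gives
\[
\sqrt{1-\rho^2}\,\ip{P_\rho\nabla\Delta(g)}{u}=\E_{g'}\big[\ip{g'}{u}\,\Delta(\rho g+\sqrt{1-\rho^2}\,g')\big].
\]
Split the expectation according to whether $|\ip{g'}{u}|\le\ln N$. For large $N$, the right-hand side is at most $(\ln N)P_\rho|\Delta|+N^{-10}(P_\rho\Delta^2)^{1/2}$, for every $u$. Hence $\E[1_\calE\|P_\rho\nabla\Delta\|_2]=O(N^{1/5}\ln N)$, and so
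\[
\E\big[1_\calE\,|P_\rho x-P_\rho(\bar\nu x^*)|\big]=o(N).
\]
By Lemma~\ref{lem:tree}(b), $\E[1_\calE|\bar\nu x^*-x^*|]=o(N)$. The theorem follows from \eqref{eq:xxi}, because $P_\rho$ contracts $L^1$.
\end{proof}

If $X$ and $X'$ both attain $\mu^*$, apply Theorem~\ref{thm:local} to local approximations of each. This gives $P_\rho X_o=P_\rho X'_o$, and therefore $X=X'$. So the maximizer in \eqref{eq:mu} is unique.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Scaling Law}\label{sec:law}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $X$ be the maximizer in \eqref{eq:mu}. Define
\[
\gamma^2=\int_0^1\E[X_o\,P_rX_o]\,dr,\qquad\sigma^*=\frac1{\mu^*},\qquad\alpha=\gamma\,(\sigma^*)^2 .
\]
The Hermite expansion of $X_o$ has constant term $1$ and coefficient $\mu^*$ on $g_o$. Hence $1+(\mu^*)^2/2\le\gamma^2\le\E X_o^2<\infty$.

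\begin{theorem}[scaling law for LP decoding]\label{thm:main}
Let $3\le d<k$, and let $G$ be a uniformly random simple $(d,k)$-regular Tanner graph with $N$ variables. Put $\sigma_G=1/\E_g\nu$. Over the binary-input AWGN channel, as $N\to\infty$, we have $\sigma_G\to\sigma^*$ and
\[
\sup_{\sigma>0}\Big|\PLP(G,\sigma)-Q\Big(\frac{\sqrt N(\sigma_G-\sigma)}{\alpha}\Big)\Big|\to0,
\]
both in probability over $G$.
\end{theorem}

\begin{proof}
It suffices to work with the random matching. Lemma~\ref{lem:tree}(b) gives $\sigma_G\to\sigma^*$.

Fix $\rho\in(0,1)$, and apply Proposition~\ref{prop:stein}, conditionally on $G$, to $F=P_\rho\Phi/\sqrt N$. Since $\nabla P_\rho\Phi=\rho P_\rho x^*$, the quantity in that proposition is
\[
T=\frac{\rho^2}{N}\int_0^1\ip{P_\rho x^*}{P_rP_\rho x^*}\,dr .
\]
Let $\xi$ be a local rule close to $X$ in $L^3$. By Theorem~\ref{thm:local}, $1_\calE(P_\rho x^*-P_\rho\xi)$ is asymptotically small in $L^1$, averaged over the coordinates. By Theorem~\ref{thm:deloc} it is bounded in $L^3$, and so it is small in $L^2$. We may therefore replace $x^*$ by $\xi$ in $T$, with an error in $L^1$ that is small on $\calE$. After this replacement, $T$ is an average of a bounded local function, and converges to its expectation on the tree. Letting $\xi$ tend to $X$ gives
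\[
\E\big[1_\calE|T-\gamma_\rho^2|\big]\to0,\qquad\gamma_\rho^2:=\rho^2\int_0^1\E[P_\rho X_o\cdot P_{r\rho}X_o]\,dr .
\]
Thus the conditional law of $(P_\rho\Phi-\E_g\Phi)/\sqrt N$ given $G$ converges in probability to the centered Gaussian law of variance $\gamma_\rho^2$.

Expand $\Phi$ in Hermite polynomials and use $(1-\rho^j)^2\le j(1-\rho)$. With Theorem~\ref{thm:deloc}, this gives
\[
\E\big[1_\calE(\Phi-P_\rho\Phi)^2\big]\le(1-\rho)\,\E\big[1_\calE\|x^*\|_2^2\big]\le C_2(1-\rho)N .
\]
Since $\gamma_\rho\to\gamma$ as $\rho\to1$, the conditional law of $\sqrt N(\nu-\E_g\nu)$ converges in probability to the centered Gaussian law of variance $\gamma^2$. The limiting distribution function is continuous, so the convergence of distribution functions is uniform. By \eqref{eq:error},
\[
\sup_{\sigma>0}\Big|\PLP(G,\sigma)-Q\Big(\frac{\sqrt N(\sigma_G-\sigma)}{\gamma\,\sigma\sigma_G}\Big)\Big|\to0\quad\text{in probability.}
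\]
In any window $|\sigma-\sigma_G|\le A/\sqrt N$ we have $\gamma\sigma\sigma_G\to\alpha$ uniformly. Outside the window, use monotonicity in $\sigma$ and let $A\to\infty$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{sec:discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paragraph{Pseudo-weight and the waterfall.}
A pseudocodeword of sublinear pseudo-weight keeps the error probability from decaying exponentially in $N$. Theorem~\ref{thm:deloc} shows that the typical error in the waterfall has a different cause, namely a pseudocodeword of linear pseudo-weight. For fixed $0<\eta<1/2$, almost every code goes from word error probability $1-\eta$ to $\eta$ over an interval of noise levels of length $(2\alpha Q^{-1}(\eta)+o(1))/\sqrt N$.

\paragraph{Local-optimality certificates.}
Local-optimality implies success of LP decoding~\cite{HE11b}. So the curve in Theorem~\ref{thm:main} bounds from below, up to $o(1)$, the probability that the transmitted codeword has no certificate in the hierarchies of~\cite{HE12}. This holds even if the height and the level weights are chosen after the channel output is seen. We do not determine the waterfall of those certificates themselves, or the number of iterations that they need.

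\paragraph{What remains open.}
We have not shown that $\sigma_G-\sigma^*=o(N^{-1/2})$. That estimate would allow the law to be centered at the asymptotic threshold and averaged over the ensemble, as in~\cite{AMRU09}. The constants $\sigma^*$ and $\alpha$ are characterized but not evaluated. The proof uses continuous perturbations of the noise, so it does not cover the binary symmetric channel. It also uses convexity, so it does not cover belief propagation.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For $3\le d<k$, the waterfall of LP decoding of almost every $(d,k)$-regular LDPC code over the AWGN channel is Gaussian around the code's own midpoint. Its width is of order $N^{-1/2}$, with a constant that depends only on the degrees. The width follows from delocalization of the critical pseudocodeword, and the shape from its approximation by a unique optimal pseudocodeword on the infinite tree.

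\appendix
\section{Proof of Lemma~\ref{lem:guess}}\label{app:guess}

Consider the following randomized procedure, which receives a vector $\tilde g$ and tries to guess members of $W$. It runs for $r=\lceil m/2\rceil$ rounds. In each round it computes a maximizer $z$ of $\ip{\tilde g}{z}$ over $\{z\in\calK(G'):|z|=N\}$, and outputs each check $c$ with probability $z_{w(c)}/(dN)$. These probabilities sum to at most one, and with the remaining probability the procedure fails. After it outputs $c$, it subtracts $\theta e_{w(c)}$ from $\tilde g$. It \emph{succeeds} if it outputs $r$ distinct members of $W$.

Let $\tilde g$ be standard Gaussian and independent of $W$. Then the outputs are independent of $W$, and the success probability is at most $(2km/(dN))^r$.

Suppose that $W$ is soft for $\tilde g-\theta e_W$, and that all guesses so far are distinct members of $W$. The set $W'$ of members not yet guessed has size at least $m/2$, and the current vector is $(\tilde g-\theta e_W)+\theta e_{W'}$. By softness, the next guess lies in $W'$ with probability at least $mM/(4kdN)$. Comparing the two bounds gives
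\[
\Pr\{W\text{ is soft for }\tilde g-\theta e_W\}\le(8k^2/M)^r\le(8k^2/M)^{m/2}.
\]
Since $\|e_W\|_2^2\le dm$, the lemma follows from \eqref{eq:shift}, applied for each fixed $W$, and Jensen's inequality. \qed

\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

Let $\Gamma=\Gamma_1+\Gamma_2$. If $\Gamma$ is constant, then so are both summands. Otherwise let $\Omega=\{u:\Gamma(u)>\inf\Gamma\}$. On $\Omega$ the subgradients of $\Gamma$ are nonnegative, locally bounded, and locally bounded away from zero. Along every line with direction $\one$, the function $\Gamma$ increases from $\inf\Gamma$ to infinity. Let $\pi$ be the orthogonal projection onto $\one^\perp$. It follows that $u\mapsto(\pi(u),\Gamma(u))$ is a locally bi-Lipschitz bijection from $\Omega$ onto $\one^\perp\times(\inf\Gamma,\infty)$.

By assumption, $\nabla\Gamma_i$ is a multiple of $\nabla\Gamma$ almost everywhere on $\Omega$. In the new coordinates, $\Gamma_i$ is therefore a locally Lipschitz function whose derivatives along $\one^\perp$ vanish almost everywhere. Thus $\Gamma_i=\psi_i(\Gamma)$ on $\Omega$, and $\psi_i$ is nondecreasing because $\Gamma_i$ is nondecreasing along $\one$.

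By monotonicity, $\inf\Gamma=\inf\Gamma_1+\inf\Gamma_2$, so both $\Gamma_i$ attain their infima outside $\Omega$. Hence $\Gamma(u)\le\Gamma(u')$ implies $\Gamma_i(u)\le\Gamma_i(u')$ for both $i$, and the two functions are comonotone. \qed

\end{document}
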